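# Asymptotic optimality of the least-squares cross-validation bandwidth under predictable exposure: a sharp 5/4 threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** A counting process is observed on a circle. Its intensity is the product of an unknown, nonconstant, square integrable function and an observed predictable exposure, which may vary in any way between bounds $m$ and $n$. For probability kernels with compact support and bounded variation, the least-squares cross-validation bandwidth is shown to be asymptotically optimal in probability when $n=o(m^{5/4})$. For symmetric kernels and $n\to\infty$, this condition cannot be weakened if all such exposures are allowed, and no selector does better in the minimax sense. The exact condition for almost sure optimality is also found. The Poisson theorem of Brooks and Marron follows from the analysis of constant exposure.

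bandwidth selection * counting process * cross-validation * multiplicative intensity model * predictable exposure

## 1. Introduction

Let $X_1<X_2<\cdots$ be the jump times in $[0,1]$ of a counting process $N$ with stochastic intensity $Y(t)\alpha(t)$. The exposure $Y$ is observed and predictable, and the deterministic function $\alpha$ is to be estimated. This is the model of Aalen (1978). The kernel estimator of Ramlau-Hansen (1983) is

$$\hat\alpha_h(t)=\sum_i \frac{K_h(t-X_i)}{Y(X_i)},\qquad K_h(t)=h^{-1}K(t/h). \tag{1.1}$$

Its accuracy depends on the bandwidth $h$. A rule for choosing $h$ is called asymptotically optimal if the ratio of its integrated square error to the smallest attainable one tends to 1.

Least-squares cross-validation is due to Rudemo (1982) and Bowman (1984). For density estimation, its optimality was proved by Hall (1983) and, for bounded densities, by Stone (1984). Lerasle, Magalhães and Reynaud-Bouret (2016) give nonasymptotic oracle inequalities for kernel selection from independent observations. Brooks and Marron (1991) treated Poisson processes, with $Y$ equal to a constant $c\to\infty$. They proved almost sure optimality when $\alpha$ has two continuous derivatives and the search is over polynomially many bandwidths in $[c^{-1+\delta},c^{-\delta}]$.

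For nonconstant exposure, the closest work is that of Grégoire (1993) on cross-validation for counting processes. Patil (1993), Gámiz, Mammen, Martínez-Miranda and Nielsen (2016), and Gámiz, Martínez-Miranda and Nielsen (2019) study the asymptotic behaviour of cross-validated bandwidths for hazard rates. As far as we know, this theory always takes $\alpha$ to be smooth and the normalized exposure to settle down to a positive limit. Reynaud-Bouret (2006), Comte, Gaïffas and Guilloux (2011), and Hansen, Reynaud-Bouret and Rivoirard (2015) obtain oracle inequalities in Aalen's model for other procedures, namely penalized projection and the Lasso.

The present paper determines how uneven the exposure may be. Only the bounds $m\le Y\le n$ are imposed, so $Y$ need not converge and may react arbitrarily to the past. Under the conditions of Section 3, the answer is governed by

$$D=m\,n^{-4/5}.$$

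Cross-validation misses the optimum by a fixed factor with probability at most $Ce^{-D/C}$. For symmetric kernels and large $n$, no selector achieves a faster speed than $D$ in the worst case. The upper bound also tolerates small departures from the multiplicative form. As a result, the unmodified Poisson procedure of Brooks and Marron is optimal for a class of self-exciting processes.

Section 2 describes the model and Section 3 states the results. The positive results are proved in Section 4 and the converse in Section 5.

## 2. The multiplicative intensity model with predictable exposure

Relative to some filtration, let $N$ have finitely many jumps and intensity $Y\beta$. Here $Y$ and $\beta$ are nonnegative predictable processes with $\int_0^1(1+Y)\beta<\infty$ a.s. Aalen's model is the case $\beta=\alpha$. A random $\beta$ close to $\alpha$ is allowed in Theorem 2 and Corollary 1.

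Following Brooks and Marron, we remove boundary effects by a circular design. Thus $K_h$ is extended with period 1, and $h\in(0,1]$. Convolutions, the inner product and the $L^2$ norm $\|\cdot\|$ refer to the circle. With the convention $1/0=0$, put

$$Z=\sum_i\frac{\delta_{X_i}}{Y(X_i)},\qquad M=Z-\beta\,dt,\qquad W=\sum_i\frac1{Y(X_i)^2}.$$

Then $\hat\alpha_h=K_h*Z$, and $W$ is an observable measure of the total noise.

For asymptotic statements we take a sequence of such models, indexed by $s$, with the same $\alpha$. The dependence between different members of the sequence is arbitrary.

## 3. Asymptotic optimality of the cross-validation bandwidth

Define

$$\mathrm{ISE}(h)=\|\hat\alpha_h-\alpha\|^2,\qquad 
\mathrm{CV}(h)=\|\hat\alpha_h\|^2-2\sum_{i\ne j}\frac{K_h(X_i-X_j)}{Y(X_i)Y(X_j)}.$$

When $Y\equiv c$, these are the criteria of Brooks and Marron divided by $c^2$. For a nonempty set $H\subset(0,1]$, the relative error of a bandwidth is

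$$\mathrm{RE}(h)=\mathrm{ISE}(h)\big/\inf_{h'\in H}\mathrm{ISE}(h').$$

Let $\hat h_{cv}\in H$ be any measurable choice with $\mathrm{CV}(\hat h_{cv})\le\inf_H\mathrm{CV}+W$. Exact minimizers qualify, and the tolerance covers cases in which the infimum is not attained. The assumptions are as follows.

(a) $K$ is a bounded probability density vanishing outside $[-\frac12,\frac12]$.

(b) $\alpha$ is nonnegative, square integrable and not a.e. constant.

(c) There are constants with $1\le m_s\le Y_s(t)\le n_s$ for all $t$. We write $D_s=m_sn_s^{-4/5}$.

(d) Either $K$ has bounded variation, in which case $H_s\subset(0,1]$ is arbitrary, or $\log\#H_s=o(D_s)$.

**Theorem 1.** *Suppose that (a)–(d) hold in Aalen's model.*

*(i) If $D_s\to\infty$, then $\mathrm{RE}(\hat h_{cv})\to1$ in probability.*

*(ii) If $\sum_s e^{-\gamma D_s}<\infty$ for every $\gamma>0$, then $\mathrm{RE}(\hat h_{cv})\to1$ a.s.*

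This follows from a finite-sample inequality in which no upper bound on $Y$ appears.

**Theorem 2.** *Assume (a), and let $\alpha\ge0$ satisfy $\|\alpha\|\le\Lambda$ and $\|\alpha-\int\alpha\|\ge1/\Lambda$. Put $B=1$ if $K$ has bounded variation and $B=\#H$ otherwise. There is a constant $C=C(K,\Lambda)$ such that, for all $m>0$ and $\nu,\varepsilon\in(0,1]$,*

$$P\Big[\mathrm{RE}(\hat h_{cv})>1+\varepsilon,\ \inf Y\ge m,\ W\ge\nu,\ \|\beta-\alpha\|^2\le\frac{\varepsilon^2\nu^{4/5}}{C}\Big]\le CB\exp\Big(-\frac{\varepsilon^2m\nu^{4/5}}{C}\Big).$$

In the setting of Brooks and Marron, $m_s=n_s=c_s\asymp s$ and $D_s=c_s^{1/5}$. For nonconstant $\alpha$, Theorem 2 then gives their conclusion with the almost sure rate $O(c_s^{-1/10}\sqrt{\log c_s})$. It needs neither smoothness of $\alpha$ nor their bounds on the size of $h$. Their theorem for constant $\alpha$ is recovered in Remark 1.

The next result is a converse to Theorem 1.

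**Theorem 3.** *Let $K$ satisfy (a), be symmetric and have bounded variation. Let $H=(0,1]$ and $\alpha_0(t)=2+\cos2\pi t$. For each $\gamma>0$ there are $\eta,p_0,n_0>0$ with the following property. Whenever $n\ge n_0$ and $1\le m\le n$, there are a deterministic exposure with $m\le Y\le n$ and a function $1\le\alpha_1\le4$ with $\|\alpha_1-\int\alpha_1\|\ge\frac12$ such that, with $D=mn^{-4/5}$,*

$$P_0[\mathrm{RE}_0(\hat h_{cv})>1+\eta]\ge p_0e^{-\gamma D}, \tag{3.1}$$

*and every selector $\tilde h$ satisfies*

$$\max_{i=0,1}P_i[\mathrm{RE}_i(\tilde h)>1+\eta]\ge p_0e^{-\gamma D}. \tag{3.2}$$

*Here $P_i$ and $\mathrm{RE}_i$ refer to Aalen's model with $\alpha=\alpha_i$.*

Take such a kernel and let $n_s\to\infty$. By (3.1), the condition in Theorem 1(i) is necessary for optimality to hold under every exposure satisfying (c). The condition in Theorem 1(ii) is necessary in the same sense, as one sees by taking independent processes and using the second Borel–Cantelli lemma.

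For example, let $m_s=s$. Optimality in probability holds for all admissible exposures exactly when $n_s=o(s^{5/4})$. Almost sure optimality holds when $n_s=o((s/\log s)^{5/4})$, and it can fail when $n_s=(s/\log s)^{5/4}$.

The function $\alpha_1$ depends on $n$, so (3.2) is a minimax statement. It matches the speed $D$ of Theorem 2, which is uniform in $\alpha$. The dependence on $\varepsilon$ in Theorem 2 is not claimed to be sharp.

The last result concerns mean-field Hawkes processes analysed as though they were Poisson.

**Corollary 1.** *Let $c_s/s\to\tau>0$, and let $N_s$ have intensity*

$$c_s\,f\Big(t,\ c_s^{-1}\int_{[0,t)}\omega(t-u)\,dN_s(u)\Big).$$

*Assume that $\omega$ has bounded variation, that $f\ge0$ is measurable and uniformly Lipschitz in its second argument, and that $f(\cdot,0)\in L^2$. Suppose that the solution of $\alpha(t)=f(t,\int_0^t\omega(t-u)\alpha(u)\,du)$ is not a.e. constant. If $K$ satisfies (a) and has bounded variation, and $Y_s\equiv c_s$ is used in (1.1) and in $\mathrm{CV}$, then $\mathrm{RE}(\hat h_{cv})\to1$ a.s. for arbitrary $H_s\subset(0,1]$.*

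## 4. Proofs of Theorems 1 and 2

The comparison of CV with ISE through linear and degenerate quadratic terms is classical; see Stone (1984) and Brooks and Marron (1991). Chaining for kernels of bounded variation was used by Nolan and Pollard (1987). Exponential bounds for Poisson double integrals are given by Houdré and Reynaud-Bouret (2003) and Adamczak and Kutek (2024), but these require a deterministic compensator. Lemma 4 below replaces them by a pathwise recursion.

Constants $C$, and those implied by $\lesssim$ and $O(\cdot)$, depend only on $K$ and $\Lambda$. The lemmas use only (a), $\alpha\ge0$ and $\|\alpha\|\le\Lambda$. Fix $m$, $\nu$ and $\varepsilon$ as in Theorem 2. Write $\kappa=\int K^2\ge1$, $\check K(u)=K(-u)$, $\bar K=K*\check K$, and

$$b_h=K_h*\alpha-\alpha,\qquad R(h)=\|b_h\|^2+\frac\nu h,\qquad \hat R(h)=\|b_h\|^2+\frac{\kappa W}h.$$

Let $h_*$ minimize the continuous function $R$ on $(0,1]$, and set

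$$r=R(h_*)^{1/2}\lesssim1,\qquad A=1+r^{5/4}\nu^{-1/2},\qquad d(h)=\min\{R(h)/A,\ \nu^{3/5}\}.$$

Put $\rho=\beta-\alpha$ and

$$E=\{\inf Y\ge m,\ W\ge\nu,\ \|\rho\|\le\varepsilon r\}.$$

On $E$ we have $r^2\le R(h)\le\hat R(h)$ and $\|\beta\|\lesssim1$. Finally, let

$$M(\phi)=\int\phi\,dM,\qquad Q(F)=\iint_{u\ne t}F(t-u)\,dM_u\,dM_t,$$

$$\phi_h=(K_h-K_{h_*})*\alpha,\qquad \psi_h=\check K_h*b_h.$$

All these integrals are pathwise. The theorems rest on three lemmas.

**Lemma 1.** *Let $\phi$ be predictable and let $q,y>0$ be constants. Outside an event of probability at most $2e^{-y}$, the conditions $\inf Y\ge m$ and $\sup|\phi|\le q$ imply*

$$\sup_t\Big|\int_0^t\phi\,dM\Big|\le\frac1q\int_0^1\phi^2\beta+\frac{qy}m.$$

**Lemma 2.** *(i) $\|b_h\|\gtrsim h^2\|\alpha-\int\alpha\|$.*

*(ii) There is a function $\bar\alpha$ with $\|\bar\alpha\|_\infty\lesssim A$ and $\|\alpha-\bar\alpha\|\lesssim r$.*

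*(iii) Suppose that $K$ has bounded variation, $h,h'\in[w/2,w]\subset(0,1]$ and $\zeta=|h-h'|/w$. Then*

$$\|b_h\|\asymp\|b_w\|,\quad \|b_h-b_{h'}\|\lesssim\zeta\|b_w\|,\quad \|K_h-K_{h'}\|_1\lesssim\zeta,\quad \|K_h-K_{h'}\|^2\lesssim\zeta/w.$$

A *block at scale* $w\in(0,1]$ means one of the following:

- the singleton $\{w\}$;
- the interval $[w/2,w]$, if $K$ has bounded variation;
- the interval $(0,w]$, if $w=\nu^3$.

**Lemma 3.** *There is an event $E_0\subset E$, with $P(E\setminus E_0)\le C\exp(-m\nu^{3/5})$, on which $W\lesssim1/m$ and which has the following property. For each block at scale $w$, outside an event of probability at most $C\exp(-\varepsilon^2m\,d(w))$, we have on $E_0$, for all $h$ in the block,*

$$|Q(K_h)|+|Q(\bar K_h)|+|M(\phi_h)|+|M(\psi_h)|\lesssim\varepsilon\hat R(h). \tag{4.1}$$

**Proof of Theorem 2.** Put $D=m\nu^{4/5}$. We may assume that $\varepsilon^2D\ge1$. Let $z=\max(w\nu^{-1/5},\nu^{1/5}/w)$. Lemma 2(i) gives

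$$R(w)\gtrsim w^4+\nu/w\ge\nu^{4/5}z.$$

In particular $r^2\gtrsim\nu^{4/5}$, and so $A\lesssim r^{5/4}\nu^{-1/2}\le R(w)^{5/8}\nu^{-1/2}$. It follows that

$$R(w)/A\gtrsim R(w)^{3/8}\nu^{1/2}\gtrsim\nu^{4/5}z^{3/8}.$$

Hence $d(w)\gtrsim\nu^{4/5}$ for every $w$. If $w\ge\nu^3$, then $z\le\nu^{-14/5}$, and therefore $d(w)\gtrsim\nu^{4/5}z^{1/14}$.

When $K$ has bounded variation, cover $(0,1]$ by $(0,\nu^3]$ and the blocks $[w/2,w]$ with $w=2^{-i}\ge\nu^3$. Each dyadic range of $z$ contains boundedly many of these scales, so the exceptional probabilities in Lemma 3 sum to at most $C\exp(-\varepsilon^2D/C)$. Otherwise, cover $H$ by singletons. In both cases, apart from a part of $E$ of probability at most $CB\exp(-\varepsilon^2D/C)$, the event $E_0$ occurs and (4.1) holds throughout $H$. We work on this event.

Separating the diagonal, and using Parseval's identity for the first equality,

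$$\|\check K_h*M\|^2=\|K_h*M\|^2=\kappa W/h+Q(\bar K_h)\lesssim\hat R(h).$$

Now $\hat\alpha_h-\alpha=b_h+K_h*M+K_h*\rho$ and $\|\rho\|^2\le\varepsilon^2\hat R(h)$. Thus

$$\mathrm{ISE}(h)=\hat R(h)+Q(\bar K_h)+2M(\psi_h)+O(\varepsilon\hat R(h)).$$

Substituting $Z=M+(\alpha+\rho)\,dt$ in the definition of CV gives the identity

$$\mathrm{CV}(h)-\mathrm{ISE}(h)=\Gamma-2Q(K_h)-2M(\phi_h)-2\langle K_h*M+\check K_h*M+b_h+K_h*\rho,\ \rho\rangle,$$

where $\Gamma=-\|\alpha\|^2-2M(K_{h_*}*\alpha)-2\langle\alpha,\rho\rangle$ does not depend on $h$. By (4.1) and the Cauchy–Schwarz inequality,

$$|\mathrm{ISE}(h)-\hat R(h)|+|\mathrm{CV}(h)-\mathrm{ISE}(h)-\Gamma|\lesssim\varepsilon\hat R(h),\qquad h\in H. \tag{4.2}$$

The tolerance in the definition of $\hat h_{cv}$ is negligible. Indeed, $\hat R(h)\gtrsim W^{4/5}$, and $\nu\le W\lesssim1/m$ implies $1\le\varepsilon^2D\lesssim\varepsilon^2m^{1/5}$. Hence $W/\hat R(h)\lesssim m^{-1/5}\lesssim\varepsilon$.

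For $\varepsilon$ below a constant, (4.2) now yields

$$(1-C\varepsilon)\,\mathrm{ISE}(\hat h_{cv})\le(1+C\varepsilon)\,\mathrm{ISE}(h),\qquad h\in H.$$

Divide $\varepsilon$ by a suitable constant and recall that $r^2\gtrsim\nu^{4/5}$. The theorem follows. □

**Proof of Theorem 1.** Let $a=\int\alpha>0$. Apply Lemma 1 with $\phi=1$, $q=4$ and $y=am_s/16$. It shows that $Z([0,1])\ge a/2$, except with probability $2e^{-am_s/16}\le2e^{-aD_s/16}$. Since $W\ge Z([0,1])/n_s$, Theorem 2 applies with $\nu=\min(a,1)/(2n_s)$. By (d), for each $\varepsilon>0$ there is a $\gamma>0$ such that

$$P[\mathrm{RE}(\hat h_{cv})>1+\varepsilon]\le Ce^{-\gamma D_s}$$

for all large $s$. This gives (i), and the Borel–Cantelli lemma gives (ii). □

**Proof of Corollary 1.** Constants here may also depend on $f$ and $\omega$. Write $c=c_s$ and $M^*=\sup_t|M([0,t])|$. The Lipschitz condition and the bounded variation of $\omega$ give

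$$|\rho(t)|\lesssim\int_0^t|\rho|+M^*.$$

By Gronwall's lemma, $\|\rho\|_\infty\lesssim M^*$. Lemma 1, with $\phi=1$, $q=c^{1/2}$ and $y=c^{1/20}$, shows that outside events of summable probability

$$M^*\lesssim c^{-1/2}(1+M^*)+c^{-9/20}.$$

Almost surely, therefore, $\|\rho\|^2=O(c^{-9/10})=o(c^{-4/5})$ and $cW=Z([0,1])\to\int\alpha$. Apply Theorem 2 with $m=c$ and $\nu\asymp1/c$, and then the Borel–Cantelli lemma. □

**Remark 1.** Suppose that $\alpha=\beta\equiv1$ and $Y\equiv c$, and take $m=c$ and $\nu=1/(2c)$. Then $b_h=0$, $A\le2$, and $m\,d(h)\gtrsim c^{\min(\delta,2/5)}$ for $h\le c^{-\delta}$. Apply Lemma 3 to polynomially many singletons and derive (4.2) as above. For an exact minimizer of CV, this gives the remaining case of the theorem of Brooks and Marron.

It remains to prove the lemmas.

**Proof of Lemma 1.** This is the standard exponential martingale argument. The predictable process

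$$g=\pm\frac{m\phi}{qY}\,1\{Y\ge m,\ |\phi|\le q\}$$

is bounded by 1. Hence $\exp\{\int_0^tg\,dN-\int_0^t(e^g-1)Y\beta\}$ is a nonnegative local martingale starting at 1. It exceeds $e^y$ at some time with probability at most $e^{-y}$. Since $e^g-1-g\le g^2$, off that event

$$\int_0^tg\,(dN-Y\beta\,du)\le\int_0^1g^2Y\beta+y\quad\text{for all }t.$$

Multiply by $q/m$ and use $Y\ge m$. □

**Proof of Lemma 2.** Let $\chi(\xi)=\int e^{-2\pi i\xi u}K(u)\,du$, and let $a_j$ be the Fourier coefficients of $\alpha$. Those of $b_h$ are $(\chi(hj)-1)a_j$. We have

$$|1-\chi(\xi)|\ge\int(1-\cos2\pi\xi u)K(u)\,du\gtrsim\min(\xi^2,1), \tag{4.3}$$

because the integral is continuous, positive for $\xi\ne0$, of order $\xi^2$ near 0, and tends to 1 at infinity. This proves (i).

For (ii), let $\bar\alpha$ be the Fourier sum of $\alpha$ over $|j|\le1/h_*$. By (4.3), $\|\alpha-\bar\alpha\|\lesssim r$. Since $1/h_*\le r^2/\nu$, (4.3) also gives

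$$\sum_{|j|\le1/h_*}j^4|a_j|^2\lesssim r^2h_*^{-4}\le r^{10}\nu^{-4}.$$

Split the Fourier sum at $j_0=1+r^{5/2}/\nu$ and apply the Cauchy–Schwarz inequality to each part:

$$\|\bar\alpha\|_\infty\lesssim j_0^{1/2}+j_0^{-3/2}r^5\nu^{-2}\lesssim A.$$

For (iii), we claim that $|\xi\chi'(\xi)|\lesssim|1-\chi(\xi)|$. For $|\xi|\ge1$ this follows from (4.3) and the bounded variation of $uK(u)$. For $|\xi|\le1$ it holds because $1-\chi$ is analytic and its only real zero is 0.

Consequently $\log|1-\chi(\xi)|$ is Lipschitz in $\log|\xi|$. Thus $|1-\chi(hj)|\asymp|1-\chi(wj)|$ and $|\chi(hj)-\chi(h'j)|\lesssim\zeta|1-\chi(wj)|$, which gives the first two bounds. The third follows from the bounded variation and compact support of $K$. The fourth follows from the third and $\|K_h-K_{h'}\|_\infty\lesssim1/w$. □

For Lemma 3 we first construct $E_0$. On $E$, Lemma 2(ii) gives $\|\beta-\bar\alpha\|\lesssim r$. Hence, for bounded $\phi$ and intervals $I\subset[0,1]$,

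$$\int\phi^2\beta\lesssim A\|\phi\|^2+r\|\phi\|\,\|\phi\|_\infty,\qquad \int_I\beta\lesssim A|I|+r|I|^{1/2}. \tag{4.4}$$

Apply Lemma 1, with $q=1$ and $y=m\sqrt\nu$, to the indicators of the $O(\nu^{-2})$ closed intervals whose endpoints are multiples of $1/\lceil1/\nu\rceil$. Let $E_0$ be the part of $E$ on which all the resulting bounds hold. Then

$$P(E\setminus E_0)\le\min\{1,\ C\nu^{-2}e^{-m\sqrt\nu}\}\lesssim e^{-m\nu^{3/5}}.$$

The last step uses $m\sqrt\nu\ge m\nu^{3/5}+\nu^{-1/10}-1$, which is valid when $m\nu^{3/5}\ge1$.

Every interval $I\subset[0,1]$ lies in a grid interval of length at most $|I|+2\nu$. As $\|\beta\|\lesssim1$, we obtain $Z(I)\le2\int_I\beta+C\sqrt\nu$ on $E_0$. In particular $Z([0,1])\lesssim1$ and $W\lesssim1/m$. By (4.4), the total variation measure of $M$ satisfies

$$|M|(I)\lesssim\mu(|I|),\qquad \mu(\delta):=A\delta+r\sqrt\delta+\sqrt\nu. \tag{4.5}$$

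For a bounded Borel function $g$ on the real line, define

$$U(g)=\iint_{0\le u<t\le1}g(t-u)\,dM_u\,dM_t.$$

**Lemma 4.** *Suppose that $|g|\le1$ and that $g$ vanishes outside an interval of length $\delta$. Let $0<\eta\le1$ and $y\ge1$. Outside an event of probability at most $4e^{-y}$, we have on $E_0$*

$$|U(g)|\le\eta(W+\delta r^2)+\frac{Cy\,\mu(\delta)}{\eta m}.$$

**Proof.** We may take $g=0$ on $(-\infty,0]$. The process $\phi(t)=\int g(t-u)\,dM_u$ is predictable, and $U(g)=M(\phi)$. On $E_0$, (4.5) gives $\|\phi\|_\infty\lesssim\mu(\delta)$. Let

$$g_1(v)=\delta^{-1}1_{(0,\delta]}(v)\int g(u)g(u+v)\,du.$$

Then $g_1$ satisfies the hypotheses of the lemma with the same $\delta$. Expanding the square gives

$$\|\phi\|^2\le\int_{\mathbb R}\phi^2\le\delta\,(W+2|U(g_1)|). \tag{4.6}$$

Take $q=C_1\mu(\delta)/\eta$. If $C_1$ is large enough, then $q\ge\|\phi\|_\infty$ on $E_0$. By (4.4) and $\mu(\delta)\ge A\delta$, also

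$$\frac1q\int\phi^2\beta\le\frac{C\eta}{C_1}\Big(\frac{\|\phi\|^2}\delta+r\|\phi\|\Big)\le\frac\eta4\Big(\frac{\|\phi\|^2}\delta+\delta r^2\Big).$$

Lemma 1 and (4.6) show that, apart from probability $2e^{-y}$,

$$|U(g)|\le\tfrac12|U(g_1)|+\tfrac\eta4(W+\delta r^2)+qy/m.$$

Obtain $g_{k+1}$ from $g_k$ in the way that $g_1$ was obtained from $g_0=g$, and apply this inequality to $g_k$ with $y+k$ in place of $y$. The exceptional probabilities sum to less than $4e^{-y}$. Since $\sup_k|U(g_k)|\le|M|([0,1])^2<\infty$, the inequalities can be multiplied by $2^{-k}$ and summed. This gives the stated bound. □

**Proof of Lemma 3.** Write $R=R(w)$, $d=d(w)$ and $x=\varepsilon^2md$. We may assume that $x\ge1$ and that $E_0$ is nonempty. Then $\nu\lesssim1/m$, and $1\le\varepsilon^2m\nu^{3/5}$ implies

$$\varepsilon\gtrsim\nu^{1/5}. \tag{4.7}$$

All bounds below are asserted on $E_0$. On a block $[w/2,w]$, Lemma 2(iii) gives $\hat R(h)\asymp\hat R(w)$.

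*Step 1: the quadratic terms.* Let $F$ be $K$ or $\bar K$, and put $\tilde F(v)=F(v)+F(-v)$. Unwrapping the circle,

$$Q(F_h)=h^{-1}\sum_{k=0}^1U\big(\tilde F((\cdot-k)/h)\big). \tag{4.8}$$

For $h\le w$, the function in the $k$th term vanishes outside $J_k=[k-w,k+w]$.

Since $r^2\le R$ and $\nu\le wR$, the definition of $d$ gives

$$d\,\mu(\delta)\lesssim(\delta/w+\nu^{1/10})\,wR,\qquad 0<\delta\le2w.$$

Suppose that $|g|\le1$ and that $g$ vanishes outside an interval of length $2^{1-j}w$, where $j\ge0$. Apply Lemma 4 with $\eta=\varepsilon(j+1)^{-2}$ and $y=x+j\le x(j+1)$. Apart from probability $4e^{-x-j}$,

$$|U(g)|\lesssim\varepsilon\big[(j+1)^{-2}+(j+1)^3(2^{-j}+\nu^{1/10})\big]\,w\hat R(w). \tag{4.9}$$

The case $j=0$, together with (4.8), settles singleton blocks.

The other blocks need a bound for short intervals. If $|g|\le1_I$, then

$$U(g)=\iint_{u<t}g(t-u)\,dZ_u\,dZ_t+O(|I|^{1/2}),$$

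because $\|\beta\|$ and $Z([0,1])$ are bounded. The measure $Z$ is positive. So for $|I|\le2\nu^3$, using (4.7),

$$|U(g)|\le|U(1_I)|+O(\nu^{3/2})\le|U(1_I)|+O(\varepsilon W). \tag{4.10}$$

For the block $(0,\nu^3]$, use (4.10) with $I=J_k$ and (4.9) with $g=1_{J_k}$ and $j=0$. Here $w\hat R(w)\lesssim W$. Hence (4.8) gives $|Q(F_h)|\lesssim\varepsilon W/h$ throughout the block.

For a block $[w/2,w]$, partition $J_k$ dyadically into $2^j$ cells at each level $j=0,\dots,j_1$. Here $j_1\lesssim1+\log(1/\nu)$ is the first level with $2^{-j_1}w\le\nu^3$. Apart from probability $\sum_j2^j\cdot4e^{-x-j}\lesssim e^{-x}$, (4.9) holds for the indicator of every cell.

A terminal segment $I$ of $J_k$, open or closed, is a disjoint union of at most one cell from each level and a subset of one cell of level $j_1$. Sum (4.9) over the levels and use (4.10) for the last piece. Since $\nu^{1/10}(j_1+1)^4\lesssim1$, we get

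$$|U(1_I)|\lesssim\varepsilon w\hat R(w)$$

for all such $I$ simultaneously.

Each function in (4.8) is the difference of two nonnegative nondecreasing functions on $J_k$, both bounded by $C$. Each of these is the integral of the indicators of its level sets, which are terminal segments. Therefore $|Q(F_h)|\lesssim\varepsilon\hat R(w)$ throughout the block.

*Step 2: the linear terms.* Suppose that a deterministic function $\phi$ satisfies, for some $\sigma>0$,

$$\|\phi\|\le\sigma\sqrt R,\qquad \|\phi\|_\infty\le\sigma R/\sqrt\nu. \tag{4.11}$$

By (4.4),

$$\int\phi^2\beta\lesssim\sigma^2R^2(A/R+\nu^{-1/2})\lesssim\sigma^2R^2/d.$$

Take $q=\sigma R/(\varepsilon d)\ge\|\phi\|_\infty$ in Lemma 1. For $y\ge x$, apart from probability $2e^{-y}$,

$$|M(\phi)|\lesssim\sigma\varepsilon R\,y/x. \tag{4.12}$$

Commutativity of convolution gives

$$\phi_h=b_h-b_{h_*}=K_{h_*}*b_h-K_h*b_{h_*}.$$

Also $\|K_w\|^2$ and $\|K_{h_*}\|^2$ are at most $\kappa R/\nu$. By Young's inequality, $\phi_w$ and $\psi_w$ satisfy (4.11) with $\sigma\lesssim1$. This settles singleton blocks.

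For $h,h'\in[w/2,w]$ we have

$$\phi_h-\phi_{h'}=b_h-b_{h'}=K_{h_*}*(b_h-b_{h'})-(K_h-K_{h'})*b_{h_*},$$

$$\psi_h-\psi_{h'}=(\check K_h-\check K_{h'})*b_h+\check K_{h'}*(b_h-b_{h'}).$$

By Lemma 2(iii), both differences satisfy (4.11) with $\sigma\lesssim(|h-h'|/w)^{1/2}$. Apply (4.12), with $y=x+j$, to the $2^j$ pairs of neighbours in the $j$th dyadic grid of $[w/2,w]$, for all $j\ge0$. The total exceptional probability is $O(e^{-x})$.

The series $\sum_j2^{-j/2}(j+1)$ converges, and $\phi_h$ and $\psi_h$ are continuous in $h$ for the supremum norm. Hence $|M(\phi_h)|+|M(\psi_h)|\lesssim\varepsilon R$ on the whole block.

Finally, let $h\le\nu^3$. Since $h_*\ge\nu/r^2\gtrsim\nu$ and $|M|([0,1])\lesssim1$,

$$|M(\phi_h)|+|M(\psi_h)|\lesssim h^{-1/2}+h_*^{-1/2}\lesssim h^{-1/2}\le\nu^{1/2}R(h)\lesssim\varepsilon\hat R(h),$$

where the last step is (4.7). □

## 5. Proof of Theorem 3

Two-point lower bounds for bandwidth selection go back to Hall and Marron (1987). Here the perturbation is hidden in a short interval of low exposure.

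Let $\ell\ge2$, $\theta\in(0,1]$ and $D_0\ge1$ be constants, to be chosen in that order. Put

$$h_0=n^{-1/5},\qquad J=[\tfrac12,\tfrac12+\ell h_0],\qquad D'=\max(D,D_0),\qquad m'=D'n^{4/5}.$$

For $n\ge D_0^5$ we have $m\le m'\le n$. Let $Y=m'$ on $J$ and $Y=n$ elsewhere, and set

$$\alpha_1=\alpha_0+g,\qquad g=a1_J,\qquad a^2=\theta h_0^3.$$

For large $n$, $\alpha_1$ has the properties stated in the theorem. Both models are Poisson, and their Kullback–Leibler divergence satisfies

$$\mathrm{KL}(P_1\|P_0)\le m'a^2|J|=\theta\ell D'. \tag{5.1}$$

Limits below are in $P_1$-probability as $D_0\to\infty$ with $n\ge D_0^5$, uniformly in $m$. The quantities $M$ and $\hat R$ refer to $\alpha_1$.

The mean of $nW$ is $n\int\alpha_1/Y=2+o(1)$, and its variance is $n^2\int\alpha_1/Y^3=O(n^{-3/5})$. Thus $nW\to2$. The proof of Theorem 2, applied with $m'$ and $\nu=1/n$, shows that

$$\sup_{0<h\le1}\Big|\frac{\mathrm{ISE}_1(h)}{\hat R(h)}-1\Big|\to0,\qquad \mathrm{RE}_1(\hat h_{cv})\to1. \tag{5.2}$$

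Let $\kappa_1=\int|u|K>0$ and $\kappa_2=\int|u|\bar K\le2\kappa_1\le1$. The autocorrelation of $g$ is $a^2(\ell h_0-|u|)_+$. Hence, for $h\le\ell h_0$,

$$\langle K_h*g-g,\ g\rangle=-\kappa_1a^2h,\qquad \|K_h*g-g\|^2=(2\kappa_1-\kappa_2)a^2h.$$

By the symmetry of $K$, the function $K_h*\alpha_0-\alpha_0$ is uniformly $O(h^2)$, and its squared norm is $(p+o(1))h^4$ for some $p=p(K)>0$. Its inner products with $g$ and $K_h*g$ are $O(h_0^{9/2})$. So (5.2) gives, uniformly for $z\in[1/\ell,\ell]$,

$$h_0^{-4}\,\mathrm{ISE}_1(zh_0)\to G_1(z):=pz^4+2\kappa/z+\theta(2\kappa_1-\kappa_2)z.$$

The two losses are related by

$$\mathrm{ISE}_0(h)-\mathrm{ISE}_1(h)=2\langle\hat\alpha_h-\alpha_1,\ g\rangle+\|g\|^2.$$

The random part of the inner product is $\langle K_h*M,g\rangle=a\int K(u)M(J-hu)\,du$. By Doob's inequality on the interval of length $2\ell h_0$ concentric with $J$, its supremum over $h\le\ell h_0$ is

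$$O_P\big(a\sqrt{h_0/m'}\big)=O_P\big(h_0^4/\sqrt{D'}\big).$$

Therefore, again uniformly on $[1/\ell,\ell]$,

$$h_0^{-4}\,\mathrm{ISE}_0(zh_0)\to G_0(z):=G_1(z)+\theta(\ell-2\kappa_1z)>0.$$

We now choose $\ell$. The value $G_1(1)$ is at most $C_2=p+2\kappa+1$. By Lemma 2(i) and (5.2), with probability tending to one,

$$\mathrm{ISE}_1(zh_0)\ge c_1(z^4+1/z)h_0^4\quad\text{for all }z\le1/h_0,$$

where $c_1>0$ depends only on $K$. Fix $\ell$ so large that $c_1(z^4+1/z)$ and $pz^4+2\kappa/z$ both exceed $3C_2$ outside $(1/\ell,\ell)$. This choice does not depend on $\theta$. With probability tending to one, $\mathrm{RE}_1(h)\le2$ then forces $h/h_0\in(1/\ell,\ell)$.

Next fix $\theta=\min\{1,\gamma/(2\ell)\}$. The strictly convex function $G_1$ has a unique minimizer on $[1/\ell,\ell]$, and this minimizer is interior. At that point $G_0'=-2\theta\kappa_1\ne0$, so $G_0$ and $G_1$ have no common minimizer. By compactness there is an $\eta\in(0,1)$ such that

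$$\max_{i=0,1}\frac{G_i(z)}{\min_{[1/\ell,\ell]}G_i}\ge1+2\eta\qquad\text{for all }z\in[1/\ell,\ell].$$

We can therefore fix $D_0$ and $n_0$ so that, for $n\ge n_0$, the following both hold with $P_1$-probability at least $7/8$:

- no $h\in(0,1]$ has both $\mathrm{RE}_0(h)\le1+\eta$ and $\mathrm{RE}_1(h)\le1+\eta$;
- $\mathrm{RE}_1(\hat h_{cv})\le1+\eta$.

For a selector $\tilde h$, let $B_i=\{\mathrm{RE}_i(\tilde h)>1+\eta\}$. By the first property, either $P_1(B_1)\ge3/8$ or $P_1(B_0)\ge1/2$. By the two properties together, the second alternative holds for $\hat h_{cv}$.

In the second alternative, the data processing inequality gives

$$\mathrm{KL}(P_1\|P_0)\ge P_1(B_0)\log\frac1{P_0(B_0)}-\log2.$$

Combining this with (5.1),

$$P_0(B_0)\ge\tfrac14e^{-2\theta\ell D'}\ge\tfrac14e^{-\gamma D_0}e^{-\gamma D}.$$

Thus (3.1) and (3.2) hold with $p_0=\frac14e^{-\gamma D_0}$. □
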